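# How Many Topics Does the LDA Gibbs Sampler Need to Mix Rapidly?

Claude

*Autonomous unpublished manuscript*

## Abstract

The collapsed Gibbs sampler is a standard algorithm for latent Dirichlet allocation (LDA). It is known to mix quickly on some small examples and exponentially slowly on others, but not whether adding topics removes the slow cases. We answer this question for long documents. Consider $n$ tokens, $D$ documents, $V$ words and $K\ge2$ topics, and let $N=\min\{D,V\}\ge3$. If $K>\min\{DV/2,\binom{N}{\lfloor N/2\rfloor}\}$, the sampler mixes in time polynomial in $n$ on every corpus. This threshold is exact when $\max\{D,V\}\ge\binom{N}{\lfloor N/2\rfloor}$, tight up to a constant when $D$ and $V$ are comparable, and always tight up to a logarithm. In particular, $N$ topics fit any corpus perfectly, yet the sampler can be trapped for exponential time with about $N^2/6$ topics. The sampler for the hierarchical Dirichlet process, in contrast, mixes in polynomial time on every corpus. Our use of empty topics is motivated by an analysis of missing components that was developed for the EM algorithm.

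## 1 INTRODUCTION

Admixture models were introduced in genetics [1] and, as LDA, in text analysis [2]. Their posterior is commonly explored with the collapsed Gibbs sampler [3], which resamples the topic of one token at a time. The hierarchical Dirichlet process (HDP) [4] leaves the number of topics unbounded and has a similar sampler.

Few guarantees are available for these chains. Inference in LDA is NP-hard in some regimes where the model grows with the input [5]. For a fixed model and long documents, the closest work is by Jonasson. He proved polynomial mixing for a case with two documents and two words [6], and gave a small example with exponential mixing time [7]. His recent study of mean-field chains also includes models of this type [8]. For ordinary mixtures there are lower bounds [9] and scaling limits [10].

Practitioners are often advised to use too many topics rather than too few [11]. Does some number of topics, independent of the document lengths, guarantee rapid mixing? If so, how many are needed? A natural guess is $\min\{D,V\}$, since that many topics reproduce any corpus exactly. To our knowledge both questions have been open. We show that such a number exists and that the guess is far too small.

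Our use of empty topics is motivated by Zhang, Poupart and Trimponias [12], who studied two-component mixtures in which one component has almost no weight. EM multiplies that weight by an average ratio of the data distribution to the model distribution. Where this factor is below one, the loss has a local minimum on the boundary. A weightless component can still change its shape, however, and EM uses this freedom to escape.

Both halves of this observation have analogues in sampling. With enough topics, one of them can be freed at no cost and regrown in a useful shape. With fewer, we arrange the topics so that every missing entry has a factor below one and no topic can be freed.

Several tools are borrowed.

- The link between energy barriers and spectral gaps is classical [13], as is the method of paths [14].
- Our two ways of freeing a topic are continuous, sharpened forms of the cardinality reductions used for common information [15, 16].
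- Disconnected and rigid nonnegative factorizations were studied in [17, 18].
- Descent paths through redundant units appear in the theory of wide networks [19].

Section 2 gives the notation and Section 3 summarizes the results. Section 4 proves rapid mixing, and Section 5 constructs the traps. Section 6 works out an explicit corpus, and Section 7 concludes.

## 2 BACKGROUND AND NOTATIONS

A corpus has $n\ge2$ tokens, and $C_{dw}$ counts the occurrences of word $w\in[V]$ in document $d\in[D]$. We assume $D,V\ge2$ and write
$$N=\min\{D,V\},\qquad W=\max\{D,V\},\qquad S_N=\binom{N}{\lfloor N/2\rfloor}.$$
A dot in a subscript denotes a sum, $\circ$ is the entrywise product, and $a^{(m)}=a(a+1)\cdots(a+m-1)$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the hyperparameters.

A state $z\in[K]^n$ gives a topic to each token. Let $Q_{kdw}$ count the tokens of cell $(d,w)$ that have topic $k$. For Dirichlet hyperparameters $\alpha,\beta>0$, the LDA posterior is proportional to the joint probability of topics and words:
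$$\pi(z)\propto\prod_d\frac{\prod_k\alpha^{(Q_{kd\cdot})}}{(K\alpha)^{(C_{d\cdot})}}\;\prod_k\frac{\prod_w\beta^{(Q_{k\cdot w})}}{(V\beta)^{(Q_{k\cdot\cdot})}}.\tag{2.1}$$

### 2.1 Gibbs sampler

One step picks a uniformly random token, say in cell $(d,w)$, and removes it from the counts. It then gives the token topic $k$ with probability proportional to $(Q_{kd\cdot}+\alpha)(Q_{k\cdot w}+\beta)/(Q_{k\cdot\cdot}+V\beta)$. Every single-token change therefore has probability at least
$$\frac{\alpha\beta}{n(n+K\alpha)(n+V\beta)}.\tag{2.2}$$
Appendix B treats systematic scans.

Let $P$ be the transition matrix, and put
$$\mathcal D(f)=\tfrac12\sum_{z,z'}\pi(z)P(z,z')\big(f(z)-f(z')\big)^2,\qquad t_{\rm rel}=\sup_f\frac{\operatorname{Var}_\pi f}{\mathcal D(f)}.$$
The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation $1/4$ of $\pi$ from the worst start. Since $P$ is an average of orthogonal projections, its spectrum is nonnegative. Hence [20, Chapter 12]
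$$(t_{\rm rel}-1)\log2\le t_{\rm mix}\le\big\lceil t_{\rm rel}\log(4/\min_z\pi(z))\big\rceil.\tag{2.3}$$

We use the method of paths in the following form, valid for any finite reversible chain.

**Lemma 2.1.** *Let $z_0,\dots,z_T$ be a random sequence with $z_0\sim\pi$ and $z_T$ equal to a fixed state. Suppose that each step either stays put or makes a move whose probability under $P$ is at least $p$. If $\Pr(z_t=z)\le B\pi(z)$ for all $t,z$, then $t_{\rm rel}\le2T^2B/p$.*

*Proof.* By Cauchy–Schwarz,
$$\operatorname{Var}_\pi f\le\mathbb E\big(f(z_0)-f(z_T)\big)^2\le T\sum_{t<T}\mathbb E\big(f(z_t)-f(z_{t+1})\big)^2.$$
For $z\ne z'$ we have $\Pr(z_t=z,z_{t+1}=z')\le(B/p)\pi(z)P(z,z')$. So each summand is at most $2B\mathcal D(f)/p$. ∎

### 2.2 Energy

An *allocation* of a nonnegative matrix $C$ is a tuple $Q=(Q_1,\dots,Q_K)$ of nonnegative real matrices with sum $C$. Its *energy* is
$$E(Q)=\sum_k\Phi(Q_k),\qquad \Phi(A)=\sum_{d,w}A_{dw}\log\frac{A_{dw}A_{\cdot\cdot}}{A_{d\cdot}A_{\cdot w}},$$
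where terms with $A_{dw}=0$ are zero. When $C$ has mass one, $E$ is the mutual information between document and word given the topic. It is continuous, nonnegative, homogeneous of degree one, and invariant under transposition.

For an integer allocation $Q$, let $\pi(Q)$ be the probability of all states with counts $Q$. There are at most $(n+1)^{DVK}$ integer allocations. The next lemma follows from Stirling's formula (Appendix A.1).

**Lemma 2.2.** *For integer allocations $Q,Q'$ of the same corpus,*
$$\log\frac{\pi(Q)}{\pi(Q')}=E(Q')-E(Q)+O(DVK\log n).$$

### 2.3 Growth factors

Let $a_kb_k^\top$ be the rank-one matrix with the same row and column sums as $Q_k$. The fitted matrix is $M=\sum_ka_kb_k^\top$. Put $Z_{dw}=C_{dw}/M_{dw}$, with $0/0=0$. An EM step replaces $Q_k$ by $(a_kb_k^\top)\circ Z$. It therefore multiplies the weights of document $d$ and of word $w$ in topic $k$ by
$$\frac{\sum_wb_{kw}Z_{dw}}{\sum_wb_{kw}}\qquad\text{and}\qquad\frac{\sum_da_{kd}Z_{dw}}{\sum_da_{kd}}.\tag{2.4}$$
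These *growth factors* correspond to the factor $Z_1$ of [12].

### 2.4 Free topics, low paths and traps

The *support* $I_k$ of topic $k$ is the set of nonzero rows of $Q_k$. The topic is *free* if $|I_k|\le1$. A free topic has zero energy.

A continuous path of allocations of $C$ is *low* if its energy never exceeds the initial value. A concatenation of low paths is low.

**Definition 2.1.** An allocation $Q^\circ$ of $C$ is a *trap* if it is a strict local minimum of $E$ among allocations of $C$, and some allocation $Q'$ that is not a relabeling of $Q^\circ$ has $E(Q')\le E(Q^\circ)$.

## 3 MAIN CONTRIBUTIONS

Our first result says that enough topics remove every exponential bottleneck.

**Result 3.1.** *If $K>\min\{DV/2,S_N\}$, the LDA sampler has $t_{\rm mix}\le n^{O(DVK)}$ on every corpus. The HDP sampler has $t_{\rm mix}\le n^{O(DV)}$ on every corpus.*

These bounds are Theorems 4.2 and 4.3. They need no separation, anchor words or warm start.

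Call $(D,V,K)$ *slow* if there are $c>0$ and a nonempty open set of frequency matrices such that $t_{\rm mix}\ge e^{cn}$ whenever $n$ is large and $C/n$ lies in that set. Such a set includes corpora in which every word occurs $\Omega(n)$ times in every document.

**Result 3.2.** *Let $N\ge3$ and $K\ge2$. Then $(D,V,K)$ is slow in each of the following cases:*

*(a) $K\le\min\{W,S_N\}$;*

*(b) $K\le\min\Big\{\dfrac{DV}{72\log_2(8W/N)},\,S_N\Big\}$;*

*(c) $K\le N(N-1)/6$ and $N\equiv1$ or $3\pmod6$.*

This follows from Theorems 5.1 and 5.2. The bottlenecks are invariant under relabeling, so they are not caused by label switching.

Together, the two results locate the threshold. If $W\ge S_N$, the sampler mixes in polynomial time on all corpora **if and only if $K>S_N$**. If $W/N$ is bounded, the threshold is $\Theta(DV)$.

Our third result, proved in Theorem 6.1, concerns the quality of the traps.

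**Result 3.3.** *For infinitely many $N$, there is a corpus with $D=V=N$ and a trap with $K>N$ topics whose fit is worse than optimal by $\Omega(\log N)$ nats per token. This is the largest possible order.*

## 4 ANALYSIS NEAR FREE TOPICS

In this section we construct a low path from every allocation to a single allocation of zero energy. We then convert these paths into a mixing bound. Write $U(D,V)=\min\{DV/2,S_D\}$.

### 4.1 Freeing a topic

We begin with two properties of the energy of one topic.

**Lemma 4.1.** *Let $A$ and $A'$ be nonnegative matrices.*

*(i) There are $h_d\ge0$ with $\sum_dh_d=\Phi(A)$ such that $\Phi(\operatorname{diag}(x)A)\le\sum_dx_dh_d$ for all $x\ge0$.*

*(ii) If $A$ and $A'$ have proportional vectors of row sums, then $\Phi(A+A')\le\Phi(A)+\Phi(A')$.*

*Proof.* Assume that the matrices are nonzero. For a probability vector $b$ and a vector $y\ge0$, let
$$\psi_b(y)=\sum_jy_j\log\frac{y_j}{y_\cdot b_j}.$$
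This function is nonnegative and homogeneous. It is subadditive by the log-sum inequality.

Let $A_d$ be row $d$ of $A$. Then $\Phi(A)=\min_b\sum_d\psi_b(A_d)$, and the minimizer is the normalized vector of column sums. Set $h_d=\psi_b(A_d)$ for this minimizer. Using the same $b$ for $\operatorname{diag}(x)A$ proves (i).

For (ii), let $a$ be the common normalized vector of row sums of $A$, $A'$ and $A+A'$. For each of these matrices, $\Phi$ is the sum of $\psi_a$ over its columns. Now apply subadditivity. ∎

**Lemma 4.2.** *If $K>U(D,V)$, every allocation has a low path to an allocation with a free topic.*

*Proof.* Suppose that no topic is free. We give two low paths, each of which strictly reduces $\sum_k|I_k|$. Let $h_{kd}$ be the numbers of Lemma 4.1(i) for $Q_k$.

*Some document $d$ lies in more than $V$ supports.* The corresponding nonzero rows $Q_{kd}\in\mathbb R^V$ satisfy a nontrivial relation $\sum_k\lambda_kQ_{kd}=0$. Set $\lambda_k=0$ for the other topics. The rows are nonnegative, so $\lambda$ has entries of both signs. Replacing $\lambda$ by $-\lambda$ if necessary, assume $\sum_k\lambda_kh_{kd}\le0$.

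Multiply row $Q_{kd}$ by $1+t\lambda_k$, and increase $t$ from zero until one of these rows vanishes. The topics still sum to $C$. By Lemma 4.1(i), the energy is at most $E(Q)+t\sum_k\lambda_kh_{kd}\le E(Q)$.

*Two topics $k\ne l$ have $I_l\subseteq I_k$.* Put $x_d=tQ_{ld\cdot}/Q_{kd\cdot}$ for $d\in I_k$, and $x_d=0$ otherwise. Transfer $\operatorname{diag}(x)Q_k$ from topic $k$ to topic $l$, and increase $t$ from zero until some $x_d$ equals one. The row sums of the transferred matrix are proportional to those of $Q_l$. By both parts of Lemma 4.1, the two topics have total energy at most
$$\sum_d(1-x_d)h_{kd}+\sum_dx_dh_{kd}+\Phi(Q_l)=\Phi(Q_k)+\Phi(Q_l).$$
At the end, $I_k$ has lost an element and $I_l$ is unchanged.

Repeat these steps until a topic is free or neither step applies. Suppose we stop with no free topic. Since the first step does not apply, $2K\le\sum_k|I_k|\le DV$. Since the second does not apply, the supports are $K$ pairwise incomparable subsets of $[D]$, so $K\le S_D$ by Sperner's theorem [21]. This contradicts $K>U(D,V)$. ∎

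### 4.2 Growing a free topic

A free topic can take the shape of one document and absorb it. Let $Q^*$ be the allocation in which topic $d$ holds row $d$ of $C$ for each $d\le D$, and all other topics are empty. It has zero energy.

**Theorem 4.1.** *If $K>U(D,V)$, then $K>D$ and every allocation has a low path to $Q^*$.*

*Proof.* Since $V\ge2$, we have $U(1,V)=1$ and $U(D,V)\ge U(D-1,V)+1$ for $D\ge2$. In particular, $K>D$.

By Lemma 4.2 we may assume that $I_k\subseteq\{d\}$ for some $k$ and $d$. Multiply row $d$ of every other topic by $1-t$, for $t\in[0,1]$, and give the removed mass to topic $k$. Topic $k$ stays free. By Lemma 4.1(i), no other topic exceeds its initial energy, so this path is low.

Topic $k$ now holds exactly document $d$. Set both aside. If documents remain, then $K-1>U(D-1,V)$, and we repeat the argument on the remaining topics and documents. Eventually each document has a topic of its own.

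Moving a document gradually to an unassigned topic keeps the energy at zero, and such a topic exists because $K>D$. For $d=1,\dots,D$, first vacate topic $d$ in this way if another document holds it. Then move document $d$ there. This ends at $Q^*$. ∎

### 4.3 Rapid mixing for LDA

The sampler moves one token at a time, so we round the paths. The proof of the next lemma is in Appendix A.2.

**Lemma 4.3.** *Suppose that a low path leads from an integer allocation $Q$ to another integer allocation. Then the two are joined by single-token moves along which the energy is at most $E(Q)+O(DVK\log n)$.*

**Theorem 4.2.** *If $K>\min\{DV/2,S_N\}$, then $t_{\rm mix}\le n^{O(DVK)}$ for every corpus.*

*Proof.* Apply Theorem 4.1 to $C$ if $D\le V$, and to its transpose otherwise. In either case the final allocation $Q^*$ gives each cell entirely to one topic. It therefore corresponds to a single state.

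For each integer allocation $Q$, fix a path $Q=Q^0,Q^1,\dots$ to $Q^*$ as in Lemma 4.3. Erase its loops and let it wait at $Q^*$, so that every path has length $T=(n+1)^{DVK}$. By Lemma 2.2,
$$\pi(Q)\le n^{O(DVK)}\pi(Q^t)\quad\text{for all }t.\tag{4.1}$$

Draw $z_0\sim\pi$ and follow the path of its allocation. Whenever the path moves a unit from topic $k$ to topic $l$ in some cell, choose the token uniformly among those of that cell with topic $k$.

Permutations of tokens within cells preserve $\pi$ and commute with this construction. They act transitively on the states with any given counts. So, conditionally on the initial allocation $Q$, the state $z_t$ is uniform among those with counts $Q^t$. Summing (4.1) over at most $T$ initial allocations gives $\Pr(z_t=z)\le n^{O(DVK)}\pi(z)$.

Lemma 2.1 and (2.2) now give $t_{\rm rel}\le n^{O(DVK)}$. The joint probability in (2.1) is a product of $n$ predictive probabilities, each at least (2.2), and $\pi(z)$ is no smaller than this product. Hence $\log(1/\pi(z))=O(n\log(nKV))$, and (2.3) completes the proof. ∎

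### 4.4 LDA vs HDP

The HDP always has an empty topic available, so Lemma 4.2 is not needed. Its number of topics is unbounded, however, so we cannot count allocations as above.

A state $\sigma$ partitions the tokens of each document into *tables*, and partitions the tables into topics [4]. Let table $j$ have $n_j$ tokens, let topic $k$ have $m_k$ tables, and let $m=\sum_km_k$. For hyperparameters $\alpha,\beta,\gamma>0$, the joint probability of $\sigma$ and the words is
$$\omega(\sigma)=\frac{\prod_j\alpha\,(n_j-1)!}{\prod_d\alpha^{(C_{d\cdot})}}\cdot\frac{\prod_k\gamma\,(m_k-1)!}{\gamma^{(m)}}\cdot\prod_k\frac{\prod_w\beta^{(Q_{k\cdot w})}}{(V\beta)^{(Q_{k\cdot\cdot})}}.\tag{4.2}$$
The same formula applies to a state on any subset of the tokens, and the posterior is $\pi\propto\omega$.

The sampler picks a uniformly random token and reseats it according to its conditional law. The token joins an existing table, or opens a table with an existing or a new topic. By (4.2), each such move has probability at least $(nV)^{-O(1)}$.

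**Theorem 4.3.** *The HDP sampler has $t_{\rm mix}\le n^{O(DV)}$ for every corpus.*

*Proof.* Draw $\sigma_0\sim\pi$. Process the documents in order, and the tokens of each in an independent uniformly random order. The first token of a document opens a new table with a new topic, and its later tokens join that table. This gives $\sigma_0,\dots,\sigma_n$, and $\sigma_n$ is a fixed state.

Fix $t$ and a possible value $S$ of the set of tokens moved by time $t$. Let $s_{dw}$ be its counts, and put
$$\Lambda(S)=\prod_{d,w}(s_{dw}/s_{d\cdot})^{s_{dw}},$$
omitting factors with $s_{dw}=0$. The numbers $s_{d\cdot}$ are determined by $t$, and $S$ has probability $p_S=\prod_d\binom{C_{d\cdot}}{s_{d\cdot}}^{-1}$.

Let $\sigma'$ be a state on the complement of $S$. Given the stick-breaking variables of the HDP, the tokens are independent, and those of one document share a word distribution. The largest probability that such distributions can give to the words in $S$ is $\Lambda(S)$. Therefore
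$$\sum_{\sigma_0\text{ extending }\sigma'}\omega(\sigma_0)\le\omega(\sigma')\Lambda(S).\tag{4.3}$$

All these extensions lead to the same state $\sigma$ at time $t$. By (4.2), each document with $s_{d\cdot}>0$ contributes to $\omega(\sigma)/\omega(\sigma')$ a factor of at least
$$\frac{\alpha\,(s_{d\cdot}-1)!\;\alpha^{(C_{d\cdot}-s_{d\cdot})}}{\alpha^{(C_{d\cdot})}}\cdot\frac{\gamma}{n+\gamma}\cdot\frac{\prod_w\beta^{(s_{dw})}}{(V\beta)^{(s_{d\cdot})}}.$$
The estimates (A.1) in the appendix give $\omega(\sigma)\ge n^{-O(DV)}p_S\,\omega(\sigma')\Lambda(S)$. Together with (4.3), this shows
$$\Pr(\sigma_t=\sigma\text{ and the moved set is }S)\le n^{O(DV)}\pi(\sigma).$$

At most one document is partly moved, and its moved tokens form a table of $\sigma$. So at most $n$ sets $S$ are compatible with a given $t$ and $\sigma$. Lemma 2.1 gives $t_{\rm rel}\le n^{O(DV)}$. Finally, $\pi(\sigma)\ge\omega(\sigma)\ge(nV)^{-O(n)}$, and we apply (2.3). ∎

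The sampler of [4] also resamples the topic of a whole table. Spending half of the steps on such updates at most doubles $t_{\rm rel}$, so the bound is unchanged.

## 5 LOCAL MINIMA WITHOUT A FREE TOPIC

We first show that traps cause slow mixing. We then give a criterion for local minima in terms of growth factors, and use it to construct traps.

### 5.1 Traps are bottlenecks

**Theorem 5.1.** *Let $C^\circ$ have mass one and a trap $Q^\circ$. There are $c,\delta>0$ such that $t_{\rm mix}\ge e^{cn}$ for all sufficiently long corpora with $\|C/n-C^\circ\|_1\le\delta$. Moreover, there is a relabeling-invariant set $A$ of states such that the chain started from $\pi(\cdot\mid A)$ stays in $A$ for $e^{cn}$ steps with probability $1-o(1)$. If $Q^\circ$ is not a global minimum, $A$ can be chosen with $\pi(A)$ exponentially small.*

*Proof.* Take $Q'$ from Definition 2.1. Let $\rho(Q)$ be the $\ell_1$ distance from $Q$ to the nearest relabeling of $Q^\circ$. By strict minimality and compactness, we can choose a small $\eta<\rho(Q')/2$ and $c>0$ such that $E\ge E(Q^\circ)+4c$ on the allocations of $C^\circ$ with $\rho=\eta$.

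By compactness again, there is $\delta\in(0,\eta/4)$ with the following two properties on nonnegative arrays of mass one:

- $E(Q)\ge E(Q^\circ)+3c$ whenever $|\rho(Q)-\eta|\le\delta$ and $\|\sum_kQ_k-C^\circ\|_1\le\delta$.
- $E$ changes by at most $c$ over distance $2\delta$.

Let $A$ be the set of states whose counts satisfy $\rho(Q/n)<\eta$. Let $\partial A$ be the states of $A$ from which one move can leave $A$. A move changes $\rho(Q/n)$ by at most $2/n$. So, for large $n$, the states of $\partial A$ have energy at least $n(E(Q^\circ)+3c)$.

Split each cell of $C$ in the proportions used by $Q^\circ$, arbitrarily where $C^\circ$ is zero, and round. For large $n$ this gives an integer allocation whose normalization is within $2\delta$ of $Q^\circ$. Do the same for $Q'$. The first allocation lies in $A$ and the second outside it. Both have energy at most $n(E(Q^\circ)+c)$. Lemma 2.2 gives
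$$\pi(\partial A)\le n^{O(DVK)}e^{-2cn}\min\{\pi(A),\pi(A^c)\}.$$

Since $\mathcal D(\mathbf 1_A)\le\pi(\partial A)$, the mixing bound follows from (2.3). A chain started from $\pi(\cdot\mid A)$ has law at most $\pi/\pi(A)$ at every time. It therefore leaves $A$ within $T$ steps with probability at most $T\pi(\partial A)/\pi(A)$.

For the last claim, choose $Q'$ with $E(Q')<E(Q^\circ)$. Take $\eta$ so small that $E$ changes by less than a third of this gap over distance $\eta$. Then compare $A$ with the integer allocation near $Q'$, using Lemma 2.2. ∎

### 5.2 A criterion from growth factors

We build traps from rectangles $I_k\times J_k$, one for each topic. A cell is *private* to a rectangle if it lies in that rectangle and in no other.

A matrix $r$ with entries at least $-1$ is a *certificate* for the rectangles if, for every $k$,
$$\sum_{w\in J_k}r_{dw}\ \begin{cases}=0,&d\in I_k,\\<0,&d\notin I_k,\end{cases}\qquad\quad\sum_{d\in I_k}r_{dw}\ \begin{cases}=0,&w\in J_k,\\<0,&w\notin J_k.\end{cases}\tag{5.1}$$
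We will choose the corpus so that $Z=1+\varepsilon r$ on the rectangles. Then (5.1) makes the growth factors (2.4) equal to one for present entries and smaller than one for missing entries.

**Lemma 5.1.** *Let $r$ be a certificate and $0<\varepsilon<1$. Suppose that, for each $k$, the form*
$$H_k(u,v)=\sum_{(d,w)\text{ private to }k}(1+\varepsilon r_{dw})(u_d+v_w)^2-2\varepsilon\sum_{d\in I_k,\,w\in J_k}u_dr_{dw}v_w$$
*is positive definite on $\{(u,v)\in\mathbb R^{I_k}\times\mathbb R^{J_k}:\sum_wv_w=0\}$. Then*
$$Q^\circ_k=(\mathbf 1_{I_k}\mathbf 1_{J_k}^\top)\circ(1+\varepsilon r)$$
*is a strict local minimum of $E$ among allocations of $C=\sum_kQ_k^\circ$.*

*The hypothesis on $H_k$ holds for all small $\varepsilon$ if the private cells of rectangle $k$ form a connected bipartite graph on all of its rows and columns.*

*Proof.* Let $a_k^\circ=\mathbf 1_{I_k}$, $b_k^\circ=\mathbf 1_{J_k}$ and $M=\sum_ka_k^\circ b_k^{\circ\top}$. Then $C=M\circ(1+\varepsilon r)$. For $a_k,b_k\ge0$ normalized by $\sum_wb_{kw}=|J_k|$, define
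$$F(a,b)=\sum_{d,w}\big(M'_{dw}-C_{dw}\log M'_{dw}\big),\qquad M'=\sum_ka_kb_k^\top,$$
omitting the logarithm where $C_{dw}=0$. This function is smooth near $(a^\circ,b^\circ)$. We first show that it has a strict local minimum there.

At that point,
$$\frac{\partial F}{\partial a_{kd}}=\sum_{w\in J_k}(1-Z_{dw}),\qquad\frac{\partial F}{\partial b_{kw}}=\sum_{d\in I_k}(1-Z_{dw}).$$
On the rectangles $Z=1+\varepsilon r$, and elsewhere $Z=0<1+\varepsilon r$. By (5.1), the derivatives are zero in the positive coordinates of $(a^\circ,b^\circ)$ and strictly positive in its zero coordinates.

Consider a direction $y=(u_k,v_k)_k$ with $u_k$ supported on $I_k$, $v_k$ supported on $J_k$, and $\sum_wv_{kw}=0$. Put $\Delta=\sum_k(u_kb_k^{\circ\top}+a_k^\circ v_k^\top)$. The second derivative of $F$ along $y$ is
$$\sum_{M_{dw}>0}\frac{C_{dw}}{M_{dw}^2}\Delta_{dw}^2-2\varepsilon\sum_ku_k^\top rv_k\ \ge\ \sum_kH_k(u_k,v_k).$$
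The inequality holds because $M_{dw}=1$ and $\Delta_{dw}=u_{kd}+v_{kw}$ on a cell private to $k$.

Now take any feasible perturbation, and let $p\ge0$ be the total mass it puts on zero coordinates. It equals a direction $y$ as above plus a vector of norm $O(p)$. By Taylor's theorem, it increases $F$ by at least
$$c_1p+c_2\|y\|^2-O\big(p^2+p\|y\|+\|y\|^3\big),$$
where $c_1,c_2>0$ and the implied constants depend on the instance. This is positive for every small nonzero perturbation.

Next let $Q$ be an allocation near $Q^\circ$, and let $a_kb_k^\top$ have the row and column sums of $Q_k$, normalized as above. The pair $(a,b)$ depends continuously on $Q$. By (5.1), it equals $(a^\circ,b^\circ)$ at $Q^\circ$. The log-sum inequality gives
$$E(Q)=\sum_{k,d,w}Q_{kdw}\log\frac{Q_{kdw}}{a_{kd}b_{kw}}\ \ge\ \sum_{d,w}C_{dw}\log\frac{C_{dw}}{M'_{dw}}.\tag{5.2}$$
Since $M'$ and $C$ have equal mass, the right side is $F(a,b)$ plus a constant. Equality holds in (5.2) at $Q^\circ$. Hence $E(Q)>E(Q^\circ)$ if $(a,b)\ne(a^\circ,b^\circ)$. If $(a,b)=(a^\circ,b^\circ)$, equality in (5.2) requires each cell to be split in proportion to $a^\circ_{kd}b^\circ_{kw}$, which forces $Q=Q^\circ$.

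For the last statement, set $\varepsilon=0$. Then $H_k\ge0$, and $H_k(u,v)=0$ forces $u_d=-v_w$ on every private cell. By connectivity $u$ and $-v$ equal one constant, which is zero because $\sum_wv_w=0$. Positive definiteness persists for small $\varepsilon$. ∎

### 5.3 Constructions

**Theorem 5.2.** *In each case of Result 3.2, some $D\times V$ matrix of mass one has a trap with $K$ topics.*

*Proof.* The energy is homogeneous and invariant under transposition. So we ignore normalization and work with $N$ rows and $W$ columns.

**Few topics.** Suppose $K<N$. Let $C$ have ones in its first $K+1$ diagonal cells and zeros elsewhere. With $x_{kd}=Q_{kdd}$, the energy is $\sum_{k,d}x_{kd}\log(x_{k\cdot}/x_{kd})$. Give row $k$ to topic $k$ for $k\le K$, and give row $K+1$ to topic $K$.

Consider a perturbation that misplaces a small total mass $p>0$. The new entries contribute at least $p\log(1/(2p))$. The other terms change by at most a constant times $p$. So the allocation is a strict local minimum. Giving row $K+1$ to topic $1$ instead has the same energy and is not a relabeling. Thus we have a trap.

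**Reduction for $K\ge N$.** In this case, giving each row its own topic has zero energy. So any local minimum from Lemma 5.1 with $|I_k|\ge2$ is a trap. The hypotheses of the lemma survive the deletion of rectangles. They also survive the addition of rows and columns on which $r=-1$. It is therefore enough to construct at least $K$ rectangles within $N$ rows and $W$ columns.

**Antichains.** Take $\min\{W,S_N\}$ distinct subsets $I_k\subset[N]$ of size $\lceil N/2\rceil\ge2$, and let $J_k=\{k\}$. Put $r_{dk}=0$ if $d\in I_k$, and $r_{dk}=-1$ otherwise. Then (5.1) holds, because $I_k\not\subseteq I_l$ for $k\ne l$. All cells of the rectangles are private. This proves case (a).

**Block designs.** Take subsets $T_k\subset[N]$ of size $q\ge3$, any two of which share at most one point. Let $I_k=J_k=T_k$ and $r_{dw}=q\,\mathbf 1\{d=w\}-1$. Each sum in (5.1) is $0$ inside the block and $-q$ outside it.

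The off-diagonal cells of $T_k\times T_k$ are private. For $\sum_wv_w=0$, keeping only these cells gives
$$\begin{aligned}H_k(u,v)&\ge(1-\varepsilon)\big[(q-1)(\|u\|^2+\|v\|^2)-2u^\top v\big]-2\varepsilon q\,u^\top v\\&\ge\big[(1-\varepsilon)(q-2)-\varepsilon q\big](\|u\|^2+\|v\|^2).\end{aligned}$$
So Lemma 5.1 applies whenever
$$0<\varepsilon<\frac{q-2}{2(q-1)}.\tag{5.3}$$
For $N\equiv1,3\pmod6$, there are $N(N-1)/6$ triples that cover each pair exactly once [22]. This proves case (c).

**Tagged triples.** To use more columns, we copy a triple system many times and add rows that distinguish the copies. Fix integers $1\le\ell\le m$ and $s\ge1$, and a set $G\subseteq\{0,1\}^s$. The rows and columns are:

- *core rows* $e\in\mathbb Z_m\times\{1,2,3\}$;
- *tag rows* $(y,i,b)$, with $0\le y<\ell$, $i\in[s]$ and $b\in\{0,1\}$;
- *columns* $(e,g)$, with $e$ a core row and $g\in G$.

For $x\in\mathbb Z_m$, $0\le y<\ell$ and $g\in G$, define a rectangle by
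$$T=\{(x,1),(y,2),(x+y,3)\},\qquad I=T\cup\{(y,i,g_i):i\in[s]\},\qquad J=T\times\{g\}.$$
For a core row $d$, put $r_{d,(e,g)}=3\cdot\mathbf 1\{d=e\}-1$. For a tag row, put
$$r_{(y,i,b),(e,g)}=\begin{cases}-1,&\text{if }b\ne g_i,\text{ or if }e=(y',2)\text{ with }y'\ne y,\\0,&\text{otherwise.}\end{cases}$$

We check (5.1) for the rectangle $(x,y,g)$. The sum of a core row over $J$ is $0$ if the row is in $T$, and $-3$ otherwise. A tag row is nonpositive, and it vanishes on $J$ exactly when it belongs to $I$. The sum of a column $(e,g')$ over $I$ is at most $-3$ if $e\notin T$. If $e\in T$, it equals $-|\{i:g_i\ne g_i'\}|$, which is zero exactly when $g'=g$.

Any two elements of $T$ determine $(x,y)$. So the six cells $(d,(e,g))$ with distinct $d,e\in T$ are private, and they form a cycle through $T$ and $J$. The cell in row $(y,i,g_i)$ and column $((x,1),g)$ determines $(x,y,g)$, so it is also private. These cells attach the tag rows to the cycle. Lemma 5.1 therefore applies.

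It remains to choose the sizes. Let $L=\log_2(8W/N)$. If $N<6L$, then $NW/(72L)<W$, and case (b) follows from case (a). Otherwise set
$$m=\lfloor N/6\rfloor,\qquad|G|=\lfloor W/(3m)\rfloor,\qquad s=\lceil\log_2|G|\rceil,\qquad\ell=\lfloor N/(6s)\rfloor.$$
Since $2\le|G|\le4W/N$, we have $1\le s\le L$ and $1\le\ell\le m$. The construction uses $3m+2s\ell\le N$ rows and $3m|G|\le W$ columns. The number of rectangles is
$$m|G|\ell\ \ge\ \frac W6\cdot\frac{N}{12L}=\frac{DV}{72L}.$$
This proves case (b). ∎

## 6 AN EXPLICIT CORPUS

The traps from block designs occur on a very simple corpus. Let $D=V=N$, with documents of equal length. Document $d$ spends a fraction $\tau$ of its tokens on word $d$ and spreads the rest evenly over the other words. Call the frequency matrix $C_\tau$.

**Theorem 6.1.** *Suppose that $K\ge N$ subsets of $[N]$, each of size $q\ge3$, cover every pair exactly once. If $1/q<\tau<1/2$, then $C_\tau$ has a trap with $K$ topics. Its energy is positive and at least $\tau\log q-\log2$, whereas the minimum energy is zero.*

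*Proof.* Use the block construction with $\varepsilon=(q\tau-1)/(q-1)$. Condition (5.3) becomes $1/q<\tau<1/2$. The matrix $M$ has diagonal entries $(N-1)/(q-1)$ and off-diagonal entries $1$. So $M\circ(1+\varepsilon r)$ is proportional to $C_\tau$.

By the equality case of (5.2), the normalized energy is the Kullback–Leibler divergence of $C_\tau$ from the normalized fitted matrix $M$. It is positive because $\varepsilon>0$, and it equals
$$\tau\log(q\tau)+(1-\tau)\log\frac{q(1-\tau)}{q-1}\ \ge\ \tau\log q-\log2.\qquad∎$$

**How bad a trap can be.** Take $\tau=2/5$ and the lines of the affine plane over $\mathbb F_q$, so that $N=q^2$ and $K=q^2+q$. The trap loses at least $\frac15\log N-\log2$ nats per token. A conditional mutual information on these alphabets never exceeds $\log N$. This proves Result 3.3.

**Well-specified data.** For $K\ge N$, some LDA parameter has expected frequencies $C_\tau$, and the prior charges every neighborhood of it. So a corpus of equally long documents, drawn from the model itself, mixes exponentially slowly with probability bounded away from zero as $n\to\infty$. Here $(N,K)$ is any fixed pair allowed by Theorem 6.1.

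**Matrix factorization.** The function $F$ in Lemma 5.1 is the objective of nonnegative matrix factorization with Kullback–Leibler loss. For $N\ge7$ with $N\equiv1,3\pmod6$, the positive $N\times N$ matrix $C_{2/5}$ thus has a non-global local minimum at inner dimension $N(N-1)/6$. This minimum is strict up to rescaling the factors.

Table 1 evaluates our bounds at a few sizes.

| $(D,V)$ | Slow on some corpus | Polynomial on every corpus |
|---|---|---|
| $(3,3)$ | $2\le K\le3$ | $K\ge4$ |
| $(5,10)$ | $2\le K\le10$ | $K\ge11$ |
| $(10,1000)$ | $2\le K\le252$ | $K\ge253$ |
| $(27,27)$ | $2\le K\le117$ | $K\ge365$ |
| $(81,81)$ | $2\le K\le1080$ | $K\ge3281$ |

*Table 1: Ranges of $K$ given by Results 3.1 and 3.2.*

## 7 CONCLUSIONS

We determined how many topics make the LDA Gibbs sampler mix in polynomial time on every corpus. The answer is exact when one side of the corpus is large enough, and correct up to a constant when the two sides are comparable. It is much larger than the number of topics needed to fit the data. Above the threshold a topic can always be freed and regrown. The HDP has such a topic at all times, and its sampler always mixes in polynomial time.

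Three questions remain open. First, a factor of about three separates our bounds when $D=V$, and a factor $O(\log(2W/N))$ separates them in general. Second, the exponents in our upper bounds grow with the model size, so they are informative only for long documents. Third, our lower bounds concern the worst start, and it would be useful to know how many topics suffice from a random one.

## A Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 2.2

For $a>0$ and $0\le m\le n$,
$$\frac{\min\{1,a\}}{n}\le\frac{a^{(m)}}{m!}\le(en)^a,\qquad1\le\frac{m!}{(m/e)^m}\le en.\tag{A.1}$$
The first pair of bounds follows from $a^{(m)}/m!=\prod_{j\le m}(1+(a-1)/j)$ and, for $m\ge1$, from $a^{(m)}\ge a\,(m-1)!$. The second pair is Stirling's estimate.

There are $\prod_{d,w}\big(C_{dw}!/\prod_kQ_{kdw}!\big)$ states with counts $Q$. By (2.1), up to a term independent of $Q$,
$$\log\pi(Q)=\sum_k\Big[\sum_d\log\alpha^{(Q_{kd\cdot})}+\sum_w\log\beta^{(Q_{k\cdot w})}-\log(V\beta)^{(Q_{k\cdot\cdot})}-\sum_{d,w}\log Q_{kdw}!\Big].$$
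Replace each logarithm with count $m$ by $m\log m-m$. By (A.1), the total error is $O(DVK\log n)$. The linear terms cancel, and what remains is $-E(Q)$. ∎

### A.2 Proof of Lemma 4.3

Choose finitely many points along the path, including its endpoints, so that consecutive points differ by at most one in every entry. Round each point by replacing $Q_{kdw}$ with
$$\Big\lfloor\sum_{j\le k}Q_{jdw}\Big\rfloor-\Big\lfloor\sum_{j<k}Q_{jdw}\Big\rfloor.$$
This produces integer allocations of $C$, fixes the endpoints, and changes each entry by less than one.

Join consecutive rounded points by moving units, within each cell, from entries that are too large to entries that are too small. Every allocation visited is then within two, entrywise, of a point on the path.

The energy is a signed sum of $x\log x$ over four groups of quantities: entries, row sums, column sums and topic totals. Each group has at most $DVK$ members, and their absolute changes sum to at most $2DVK$. For $x,y\in[0,n]$,
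$$|x\log x-y\log y|\le|x-y|\log(en)+1.$$
So the energy of each visited allocation exceeds that of a point on the low path by at most $O(DVK\log n)$. ∎

## B Systematic scan

Implementations usually sweep through the tokens in a fixed order. The exit bound in Theorem 5.1 uses only that each update preserves $\pi$ and moves one token. The same argument applies to $A^c$. Starting in whichever of the two sets has mass at most $1/2$ gives the exponential lower bound for sweeps.

For the upper bounds we use a standard comparison (see [23] for sharper ones). Let $P_i$ be the orthogonal projection in $L^2(\pi)$ that updates token $i$. For $f$ of mean zero, put $f_0=f$ and $f_i=P_if_{i-1}$. Since $f_i$ lies in the range of $P_i$,
$$\|f-P_if\|^2\le\|f-f_i\|^2\le n\sum_{j=1}^n\|f_{j-1}-f_j\|^2=n\big(\|f\|^2-\|f_n\|^2\big).$$
The average of the left side over $i$ is $\mathcal D(f)\ge\|f\|^2/t_{\rm rel}$. A sweep in any fixed order therefore contracts the variance by a factor of at most $1-1/(nt_{\rm rel})$. Hence Theorems 4.2 and 4.3 also hold for systematic scans.
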